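\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\suppp}{{\rm supp}^{+}}
\newcommand{\suppm}{{\rm supp}^{-}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rinf}{\mathbb{R}\cup\{+\infty\}}
\newcommand{\dom}{{\rm dom\,}}
\newcommand{\Mnat}{{M$^{\natural}$}}
\newcommand{\SSQMn}{\mbox{\rm (SSQM$^{\natural}$)}}
\newcommand{\Nzero}{N\cup\{0\}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\spn}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Polynomial-Time Minimization of Quasi \Mnat-convex Functions
with Arbitrary Effective Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Murota and Shioura proved a minimizer cut property for semi-strictly quasi
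\Mnat-convex functions on $\Z^n$. They deduced that such a function can be
minimized in $O(n^4(\log L)^2)$ time if its effective domain is an
\Mnat-convex set of diameter $L$. We show that a minimizer cut can be computed
efficiently at any integer vector, even outside the effective domain. This
leads to an $O(n^2(\log L)^2)$-time algorithm that makes no convexity
assumption on the domain. More generally, on a possibly unbounded domain, a
minimizer nearest to the initial vector is found in
$O(n^2\log(2+\mu/n)\log(2+\mu/n^2))$ time, where $\mu$ is the L$_1$-distance
between the two. The quadratic dependence on $n$ is optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the complexity of minimizing semi-strictly quasi
\Mnat-convex functions \cite{FS05,MS23}. These functions are the ordinal
counterpart of the \Mnat-convex functions of discrete convex analysis
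\cite{Mbook}. With the sign reversed they serve in economics as utility
functions, often under the name of ordinally concave functions
\cite{BIK25,FKY24,MY15}.

Let $N=\{1,\ldots,n\}$. We write $\chi_i$ for the $i$th unit vector and put
$\chi_0=0$. For $v\in\Z^n$, the sets of indices of the positive and of the
negative components are denoted by $\suppp(v)$ and $\suppm(v)$. A function
$f:\Z^n\to\Rinf$, with effective domain $\dom f=\{x\mid f(x)<+\infty\}$, is
\emph{semi-strictly quasi \Mnat-convex} if the following axiom holds.
\begin{quote}
{\bf (SSQM$^{\natural}$)}
For all $x,y\in\dom f$ and $i\in\suppp(x-y)$, there is
$j\in\suppm(x-y)\cup\{0\}$ for which at least one of the following is true:
\begin{align}
& f(x-\chi_i+\chi_j)<f(x), \label{eq:ax1}\\
& f(y+\chi_i-\chi_j)<f(y), \label{eq:ax2}\\
& f(x-\chi_i+\chi_j)=f(x)\ \mbox{ and }\ f(y+\chi_i-\chi_j)=f(y).
\label{eq:ax3}
\end{align}
\end{quote}

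Murota and Shioura \cite{MS23} established a minimizer cut property for this
class and derived two complexity bounds from it. Let $L$ be the
L$_\infty$-diameter of $\dom f$. For the whole class, a steepest descent
algorithm stops after $O(nL)$ iterations, which is a pseudo-polynomial bound.
If $\dom f$ is in addition an \Mnat-convex set, then Shioura's domain
reduction algorithm \cite{Shi98} runs in $O(n^4(\log L)^2)$ time. This
additional assumption does not follow from \SSQMn. Scaling, the other standard
route to a polynomial bound \cite{Shi04,Tam05}, relies on a proximity
property, and that property fails under {\SSQMn} \cite[Example~2.18]{MS23}.

Our aim is to remove the assumption on the domain and to lower the running
time. Assuming only {\SSQMn} and the existence of a minimizer, we prove the
following.
\begin{quote}
$\bullet$ A minimizer cut can be computed in polynomial time at every vector
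of $\Z^n$, whether or not it lies in $\dom f$ (Theorem~\ref{thm:cut}).
\\
$\bullet$ A minimizer nearest to the initial vector can be computed in
polynomial time (Theorem~\ref{thm:main}). On a bounded domain the time is
$O(n^2(\log L)^2)$ (Corollary~\ref{cor:bounded}).
\end{quote}
To our knowledge, no algorithm polynomial in $n$ and $\log L$ was previously
known for the whole class. Fujishige, Kojima, and Yokote \cite{FKY24} gave an
efficient algorithm for set functions, where $L=1$.

The main tool is a procedure that moves a feasible vector toward an arbitrary
target $c$ by $O(n)$ line searches. It either makes a prescribed component
equal to that of $c$, or stops at a vector whose neighbors reveal a hyperplane
separating $c$ from a minimizer. We can therefore bisect the range of each
variable without having to find a feasible vector near the center of the
search region.

\section{Results on Minimization of Quasi \Mnat-convex Functions}
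\label{sec:results}

The input consists of an evaluation oracle for $f$ and a vector
$x_0\in\dom f$. An oracle call, a comparison, and an arithmetic operation each
take unit time. Logarithms are to base $2$. Our algorithms use function values
only to compare them and to test them for finiteness.

\subsection{Minimizer Cut Property at an Arbitrary Vector}

We begin with the known result, which applies at vectors of $\dom f$.

\begin{theorem}[{\cite[Theorem 2.9]{MS23}}]
\label{thm:oldcut}
Suppose that $f$ satisfies {\SSQMn} and has a minimizer, and that
$x\in\dom f$ is not a minimizer. If distinct $i,j\in\Nzero$ minimize
$f(x-\chi_i+\chi_j)$, then some minimizer $x^*$ satisfies both
$x^*(i)\le x(i)-1$ (when $i\ne0$) and $x^*(j)\ge x(j)+1$ (when $j\ne0$).
\end{theorem}

To make all cuts refer to the same minimizer, we break ties once and for all.
For $x,y\in\Z^n$ we write $x\prec y$ if the tuple
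\begin{equation}
\label{eq:key}
\bigl(f(x),\ \|x-x_0\|_1,\ x(1),\ldots,x(n)\bigr)
\end{equation}
is lexicographically smaller than the corresponding tuple of $y$. This is a
strict total order on $\Z^n$ in which the vectors of $\dom f$ precede all
others. The word \emph{least} always refers to this order. If
$\arg\min f\ne\emptyset$, put
\[
\mu=\min\{\|x^*-x_0\|_1\mid x^*\in\arg\min f\}.
\]
Only finitely many minimizers attain this distance, so $\Z^n$ has a least
element, which we denote by $\xo$. It is a minimizer of $f$, and
$\|\xo-x_0\|_1=\mu$.

\begin{theorem}
\label{thm:cut}
Suppose that $f:\Z^n\to\Rinf$ satisfies {\SSQMn} and has a minimizer. Given
$x_0\in\dom f$ and any $c\in\Z^n$, one can in
\[
O\Bigl(n^2\log\bigl(2+\|c-x_0\|_1/n^2\bigr)\Bigr)
\]
time either verify that $c=\xo$, or find $j\in N$ and $\sigma\in\{+1,-1\}$
such that $\sigma(\xo(j)-c(j))\ge1$.
\end{theorem}

\noindent
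The proof is in Section~\ref{sec:cutproof}. Note that $f$ may be identically
$+\infty$ on a large neighborhood of $c$, so that the values near $c$ carry no
information about the cut.

\subsection{Polynomial-Time Minimization}

For a bounded effective domain let
$L=\max\{\|x-y\|_\infty\mid x,y\in\dom f\}$. The existing polynomial bound is
as follows.

\begin{theorem}[{\cite[Corollary 2.11]{MS23}}]
\label{thm:oldalg}
If $f$ satisfies {\SSQMn} and $\dom f$ is a bounded \Mnat-convex set, then $f$
can be minimized in $O(n^4(\log L)^2)$ time.
\end{theorem}

Our main result needs neither \Mnat-convexity nor boundedness of the domain.

\begin{theorem}
\label{thm:main}
Suppose that $f:\Z^n\to\Rinf$ satisfies {\SSQMn} and has a minimizer. Given
$x_0\in\dom f$, a minimizer nearest to $x_0$ in the L$_1$-norm can be found
deterministically in
\[
O\Bigl(n^2\,\log\bigl(2+\mu/n\bigr)\,\log\bigl(2+\mu/n^2\bigr)\Bigr)
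\]
time. No bound on $\mu$ has to be known in advance.
\end{theorem}

\noindent
The proof is in Section~\ref{sec:mainproof}. Since $\mu\le nL$, we obtain the
following bound.

\begin{corollary}
\label{cor:bounded}
Every function with {\SSQMn} and a bounded effective domain can be minimized in
$O(n^2\log(2+L)\log(2+L/n))$ time.
\end{corollary}

Thus the bound of Theorem~\ref{thm:oldalg} improves by a factor of order at
least $n^2$ even where that theorem applies. The remaining factor $n^2$ is
necessary; see Section~\ref{sec:lower}.

\begin{example}\rm
\label{ex:hook}
The obstacles to domain reduction and to scaling already appear for $n=2$.
For integers $s$ and $L$ with $1\le s\le L/2$, define
\[
v_t=(t,-\min\{t,s\}),\qquad f(v_t)=-t\qquad(t=0,1,\ldots,L),
\]
and let $f=+\infty$ elsewhere. To verify \SSQMn, take $x=v_a$ and $y=v_b$. If
$a>b$, then $i=1$, and \eqref{eq:ax2} holds with $j=2$ for $b<s$ and with
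$j=0$ for $b\ge s$. If $a<b$ and $\suppp(x-y)\neq\emptyset$, then $i=2$ and
$a<s$, and \eqref{eq:ax1} holds with $j=1$.

Domain reduction needs a feasible vector in the ``peeled'' bounding box of
$\dom f$ \cite[Section~3.2]{MS23}. For $n=2$ this box is the single point
$(L/2,-s/2)$, which is not in $\dom f$. As for scaling from $x_0=v_0$, if the
scaling factor $\alpha$ does not divide $s$, then $\alpha\Z^2$ contains no
$v_t$ with $t\ge s$. Every feasible vector of the scaled problem is then at
distance more than $L/2$ from the minimizer $v_L$.
\qed
\end{example}

\section{Proofs}
\label{sec:proofs}

Throughout this section $f$ satisfies {\SSQMn} and has a minimizer. A
\emph{box} is a nonempty set of the form $\{z\in\Z^n\mid a\le z\le b\}$ with
$a,b\in\Z^n$. The smallest box containing $x$ and $y$ is denoted by
$\spn{x}{y}$. We write $m(B)$ for the least element of a box $B$, and put
$m(\Z^n)=\xo$. If $B$ meets $\dom f$, then $m(B)\in\dom f$.

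Any two vectors compared by our algorithms differ in at most four known
components. Hence one comparison under $\prec$ takes $O(1)$ time.

\subsection{Tie-Breaking and Local Cuts}

Tie-breaking by perturbation is a familiar device; see \cite{Mur03} for
M-convex functions and \cite{BIK25} for ordinally concave set functions. We
check that the order given by \eqref{eq:key} retains the exchange property.

\begin{lemma}
\label{lem:exc}
For $x,y\in\dom f$ and $i\in\suppp(x-y)$, there is $j\in\suppm(x-y)\cup\{0\}$
such that $x-\chi_i+\chi_j\prec x$ or $y+\chi_i-\chi_j\prec y$.
\end{lemma}

\begin{proof}
Take $j$ as in {\SSQMn} and put $d=\chi_i-\chi_j\ne0$. Only the case
\eqref{eq:ax3} needs an argument. The function $g(z)=\|z-x_0\|_1$ is separable
convex, and the exchange moves $x$ and $y$ toward each other in each component
that changes. Hence $g(x-d)+g(y+d)\le g(x)+g(y)$. If $g(x-d)<g(x)$ or
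$g(y+d)<g(y)$, the claim follows. Otherwise $g(x-d)=g(x)$ and $g(y+d)=g(y)$,
and the claim follows because one of $-d$ and $d$ is lexicographically
negative.
\end{proof}

\begin{lemma}
\label{lem:descent}
Let $B$ be a box or $\Z^n$, let $y=m(B)$, and let $x\in B\cap\dom f$.
\\
{\rm (i)} For each $i\in\suppp(y-x)$ there is $j\in\suppm(y-x)\cup\{0\}$ with
$x+\chi_i-\chi_j\prec x$.
\\
{\rm (ii)} For each $j\in\suppm(y-x)$ there is $i\in\suppp(y-x)\cup\{0\}$ with
$x+\chi_i-\chi_j\prec x$.
\\
In both cases $x+\chi_i-\chi_j\in\spn{x}{y}\subseteq B$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:exc} to the triple $(y,x,i)$ for (i), and to $(x,y,j)$
for (ii). Either way we obtain $x+\chi_i-\chi_j\prec x$ or
$y-\chi_i+\chi_j\prec y$, where both new vectors lie in $\spn{x}{y}$. The
second alternative is impossible because $y=m(B)$.
\end{proof}

The next lemma is the form that \cite[Theorem~3.1]{MS23} takes once ties are
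broken. For M-convex functions the argument goes back to \cite{Shi98}.

\begin{lemma}
\label{lem:localcut}
Let $z\in\Z^n$ and $\sigma\in\{+1,-1\}$, and let $z+\sigma\chi_j$ be the least
of the vectors $z+\sigma\chi_h$ $(h\in\Nzero)$. If $j\ne0$ and
$z+\sigma\chi_j\in\dom f$, then $\sigma(\xo(j)-z(j))\ge1$.
\end{lemma}

\begin{proof}
Put $x=z+\sigma\chi_j$ and suppose that the conclusion fails. If $\sigma=+1$,
then $j\in\suppm(\xo-x)$, and Lemma~\ref{lem:descent}~(ii) with $B=\Z^n$ gives
$h$ with $z+\chi_h=x+\chi_h-\chi_j\prec x$. If $\sigma=-1$, then
$j\in\suppp(\xo-x)$, and Lemma~\ref{lem:descent}~(i) gives $h$ with
$z-\chi_h=x+\chi_j-\chi_h\prec x$. Both contradict the choice of $j$.
\end{proof}

\subsection{Minimizer Cut Property at an Arbitrary Vector}
\label{sec:cutproof}

We first specify a \emph{line search}, based on the usual doubling technique
(cf.~\cite{BY76}). Let $Q$ be a box, $w\in Q\cap\dom f$, and $d=\chi_i-\chi_j$
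with distinct $i,j\in\Nzero$. Call an integer $t\ge1$ \emph{good} if
\[
w+td\in Q\cap\dom f\qquad\mbox{and}\qquad w+td\prec w+(t-1)d.
\]
If $1$ is not good, set $t=0$. Otherwise test $2,4,8,\ldots$ up to the first
number $2^k$ that is not good. Then bisect $[2^{k-1},2^k]$, keeping the lower
end good and the upper end not good, to obtain $t\ge2^{k-1}$ such that $t$ is
good and $t+1$ is not. This does not require the good integers to form an
interval.

The search returns $\bar w=w+td\in Q\cap\dom f$, and we call $t$ its
\emph{length}. It takes $O(\log(2+t))$ time and has two properties:
\begin{quote}
(LS1) if $\bar w+d\in Q$, then $\bar w\prec\bar w+d$;
\\
(LS2) if $t>0$, then $\bar w\prec\bar w-d$.
\end{quote}
By concavity of the logarithm, at most $S$ line searches of total length at
most $T$ take
\begin{equation}
\label{eq:jensen}
O\bigl(S\log(2+T/S)\bigr)
\end{equation}
time altogether. (If there are fewer than $S$ searches, add searches of length
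zero.)

The following procedure receives $x\in\dom f$, a target $c\in\Z^n$, and an
index $i\in N$ with $x(i)\ne c(i)$.

\begin{flushleft}
\textbf{Procedure} {\sc Sweep}$(x,c,i)$
\\
\textbf{Step 0:} Let $\sigma\in\{+1,-1\}$ be the sign of $c(i)-x(i)$. Set
$w:=x$ and
\begin{align*}
J&:=\{j\in N\mid \sigma(x(j)-c(j))>0\},\\
Q&:=\{z\in\spn{x}{c}\mid z(k)=x(k)\ \ (k\in N\setminus(J\cup\{i\}))\}.
\end{align*}
\textbf{Step 1:} For each $j\in J$ in turn, update $w$ by a line search in $Q$
along $\sigma(\chi_i-\chi_j)$,\\
\phantom{\textbf{Step 1:}} and then by a line search in $Q$ along
$-\sigma\chi_j$.
\\
\textbf{Step 2:} Update $w$ by a line search in $Q$ along $\sigma\chi_i$,\\
\phantom{\textbf{Step 2:}} and then by a line search in $Q$ along
$-\sigma\chi_i$. Return $w$.
\end{flushleft}

\noindent
Fixing $i$ and taking one long step along $\chi_i-\chi_j$ for each $j$ is also
the pattern of a procedure of Oki and Shioura \cite{OS25} for M-convex
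functions. Their analysis uses numerical slopes, which are not available here.
What we need from {\sc Sweep} is the following.

\begin{theorem}
\label{thm:sweep}
Let $x'$ be the output of {\sc Sweep}$(x,c,i)$, and let $\sigma$ be as in
Step~0.
\\
{\rm (i)} We have $x'\in\spn{x}{c}\cap\dom f$. The procedure performs at most
$2n$ line searches, and their total length is at most
\[
2\|x'-x\|_1=2\bigl(\|x-c\|_1-\|x'-c\|_1\bigr).
\]
{\rm (ii)} Suppose that $x'(i)\ne c(i)$, and choose $j\in\Nzero$ so that
$x'+\sigma(\chi_i-\chi_j)$ is least. Then $j\ne0$ and
$\sigma(c(j)-\xo(j))\ge1$.
\end{theorem}

We prove this in Section~\ref{sec:sweepproof}, after deducing the results of
Section~\ref{sec:results} from it. By (i), a component of $x$ that agrees with
$c$ before a sweep still agrees with $c$ afterwards.

\begin{proof}[Proof of Theorem \ref{thm:cut}]
Start with $x=x_0$. As long as $x\ne c$, choose $i$ with $x(i)\ne c(i)$ and
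replace $x$ by the output of {\sc Sweep}$(x,c,i)$. If $x(i)\ne c(i)$ still
holds, then Theorem~\ref{thm:sweep}~(ii) provides the required inequality and
we stop. Otherwise $x$ agrees with $c$ in at least one more component. Hence
there are at most $n$ sweeps. By Theorem~\ref{thm:sweep}~(i), the bound
\eqref{eq:jensen} applies with $S=2n^2$ and $T=2\|c-x_0\|_1$.

It remains to treat the case where $x=c$ is reached, so that $c\in\dom f$.
Find the least vector of the form $c+\chi_i-\chi_j$ $(i,j\in\Nzero)$ in
$O(n^2)$ time. If it is $c$ itself, then $c=\xo$ by Lemma~\ref{lem:descent}.
Otherwise $i\ne j$. If $i\ne0$, then Lemma~\ref{lem:localcut} with
$z=c-\chi_j$ and $\sigma=+1$ gives $\xo(i)\ge c(i)+1$. If $i=0$, then the same
lemma with $z=c$ and $\sigma=-1$ gives $\xo(j)\le c(j)-1$.
\end{proof}

\subsection{Bisection Algorithm}
\label{sec:mainproof}

Theorem~\ref{thm:cut} and coordinatewise bisection already give a
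polynomial-time algorithm. To reach the bound of Theorem~\ref{thm:main}, we
carry the feasible vector $x$ over from one cut to the next. A cut changes
only one component of the target, and as a result two sweeps per cut suffice
on average.

After a translation we may assume that $x_0=0$. We maintain bounds
$\ell\le\xo\le u$, which may be infinite, and the target $c$ given by
$c(j)=\gamma(\ell(j),u(j))$, where
\[
\gamma(a,b)=
\begin{cases}
0 & (a=-\infty,\ b=+\infty),\\
2a & (a\in\Z,\ b=+\infty),\\
2b-1 & (a=-\infty,\ b\in\Z),\\
\lfloor (a+b)/2\rfloor & (a,b\in\Z).
\end{cases}
\]

\begin{flushleft}
\textbf{Algorithm} {\sc TargetBisection}
\\
\textbf{Step 0:} Set $x:=0$, $c:=0$, and $\ell(j):=-\infty$, $u(j):=+\infty$
for all $j\in N$.
\\
\textbf{Step 1:} If $\ell=u$, return $\ell$. Otherwise, if $x=c$, go to
Step 3.
\\
\textbf{Step 2:} Choose $i$ with $x(i)\ne c(i)$, and replace $x$ by the output
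of {\sc Sweep}$(x,c,i)$.\\
\phantom{\textbf{Step 2:}} If now $x(i)=c(i)$, go to Step 1.\\
\phantom{\textbf{Step 2:}} Otherwise obtain $j$ and the sign of $\xo(j)-c(j)$
from Theorem~\ref{thm:sweep}~(ii),\\
\phantom{\textbf{Step 2:}} and go to Step 4.
\\
\textbf{Step 3:} Choose $j\in\Nzero$ so that $c+\chi_j$ is least.\\
\phantom{\textbf{Step 3:}} (a) If $j\ne0$, conclude that $\xo(j)>c(j)$.\\
\phantom{\textbf{Step 3:}} (b) If $j=0$, take any $i$ with $\ell(i)<u(i)$,
choose a new $j\in\Nzero$\\
\phantom{\textbf{Step 3:} (b)} so that $c+\chi_i-\chi_j$ is least, and
conclude that $\xo(j)\le c(j)$.
\\
\textbf{Step 4:} Set $\ell(j):=c(j)+1$ if $\xo(j)>c(j)$ was obtained, and
$u(j):=c(j)$ otherwise.\\
\phantom{\textbf{Step 4:}} Set $c(j):=\gamma(\ell(j),u(j))$ and go to Step 1.
\end{flushleft}

\noindent
In the algorithm, the second case of $\gamma$ arises only with $a\ge1$, and
the third only with $b\le0$. Hence $\ell\le u$ implies $\ell\le c\le u$. Also,
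$x\in\dom f$ holds throughout by Theorem~\ref{thm:sweep}~(i).

\begin{lemma}
\label{lem:valid}
The inequalities $\ell\le\xo\le u$ hold throughout the algorithm. Whenever
Step~4 is entered, we have $j\in N$ and $\ell(j)<u(j)$.
\end{lemma}

\begin{proof}
Assume that $\ell\le\xo\le u$ at the start of an iteration. If Step~4 is
entered from Step~2 or Step~3(a), then the conclusion drawn there is correct,
by Theorem~\ref{thm:sweep}~(ii) or Lemma~\ref{lem:localcut}, respectively. In
these cases $\xo(j)$ and $c(j)$ are distinct points of $[\ell(j),u(j)]$, so
$\ell(j)<u(j)$.

In Step~3(b) we have $c=x\in\dom f$ and $c\prec c+\chi_i$. Since $c$ is one of
the candidates $c+\chi_i-\chi_h$ $(h\in\Nzero)$, the least candidate lies in
$\dom f$ and has $j\ne0$. Apply Lemma~\ref{lem:localcut} with $z=c+\chi_i$ and
$\sigma=-1$. If $j=i$, we get $\xo(j)\le c(j)$, and $\ell(j)<u(j)$ holds by
the choice of $i$. If $j\ne i$, we get $\xo(j)<c(j)$, and $\ell(j)<u(j)$
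follows as before. In every case Step~4 preserves $\ell\le\xo\le u$.
\end{proof}

\begin{lemma}
\label{lem:onedim}
Let $j\in N$ and $\xi=|\xo(j)|$. Step~4 is executed $O(\log(2+\xi))$ times
with the index $j$, and the absolute changes of $c(j)$ sum to at most
$5\xi+2$.
\end{lemma}

\begin{proof}
While one of $\ell(j)$ and $u(j)$ is infinite, $c(j)$ runs through an initial
part of the sequence $0,2,6,14,\ldots$ if $\xo(j)\ge1$, and of
$0,-1,-3,-7,\ldots$ if $\xo(j)\le0$. During this stage $|c(j)|\le2\xi+1$ by
Lemma~\ref{lem:valid}. So the stage has $O(\log(2+\xi))$ updates and moves
$c(j)$ by at most $2\xi+1$.

The update that makes both bounds finite produces an interval $[a,2a]$ with
$1\le a\le\xi$, or $[2b,b]$ with $-\xi\le b\le0$. Its width is at most $\xi$,
and this update moves $c(j)$ by at most $\xi+1$.

Each later update starts from a positive width, by Lemma~\ref{lem:valid}. It
moves $c(j)$ by at most that width and reduces the width to at most one half.
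There are therefore $O(\log(2+\xi))$ later updates, with total movement at
most $2\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K$ be the number of executions of Step~4. Since $\sum_{j}|\xo(j)|=\mu$,
Lemma~\ref{lem:onedim} and concavity of the logarithm give
\[
K=O\bigl(n\log(2+\mu/n)\bigr).
\]
Consider the number of components in which $x$ and $c$ differ. It is initially
zero, grows by at most one in Step~4, and never grows in a sweep. An iteration
that skips Step~4, other than the final test in Step~1, decreases it. Hence
there are at most $K$ such iterations, and at most $2K+1$ iterations in all.
In particular the algorithm terminates, and its output is $\xo$ by
Lemma~\ref{lem:valid}.

Apart from line searches, an iteration takes $O(n)$ time. The number of line
searches is at most
\[
S=\max\{4nK,\,n^2\}=O\bigl(n^2\log(2+\mu/n)\bigr).
\]
The distance $\|x-c\|_1$ is initially zero and increases only in Step~4, by at
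most $5\mu+2n$ in total (Lemma~\ref{lem:onedim}). By
Theorem~\ref{thm:sweep}~(i), the total length of all line searches is
therefore at most $T=10\mu+4n$. Since $T/S\le10\mu/n^2+4$, the claimed running
time follows from \eqref{eq:jensen}.
\end{proof}

\subsection{Analysis of the Sweep}
\label{sec:sweepproof}

We must show that each index of $J$ needs to be treated only once. This rests
on two lemmas. The first is a form of substitutability, whose connection with
quasi \Mnat-convexity is known from \cite{FS05,MY15}.

\begin{lemma}
\label{lem:subst}
Let $B$ be a box, $y=m(B)$, $j\in N$, and let $\beta\le y(j)$ be an integer
such that $B'=\{z\in B\mid z(j)\le\beta\}$ meets $\dom f$. Then $y'=m(B')$
satisfies $y'(j)=\beta$ and $y'(k)\ge y(k)$ for all $k\ne j$.
\end{lemma}

\begin{proof}
If the conclusion fails, there is $k\in N$, possibly $k=j$, with $y'(k)<y(k)$
and $(y'+\chi_k)(j)\le\beta$. Lemma~\ref{lem:descent}~(i) gives a vector
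$y'+\chi_k-\chi_h\in B$ that precedes $y'$. Its $j$th component is at most
$\beta$, so it lies in $B'$. This contradicts $y'=m(B')$.
\end{proof}

\begin{lemma}
\label{lem:diag}
Let $w\in\dom f$, and let $i,j\in N$ be distinct. If $w+\chi_i\prec w$ and
$w-\chi_j\prec w$, then $w+\chi_i-\chi_j\prec w$.
\end{lemma}

\begin{proof}
Both $w+\chi_i$ and $w-\chi_j$ lie in $\dom f$, and their difference
$\chi_i+\chi_j$ has no negative component. Lemma~\ref{lem:exc}, applied to
these vectors and the index $i$, thus yields $w\prec w+\chi_i$ or
$w+\chi_i-\chi_j\prec w-\chi_j$. The former is false, so
$w+\chi_i-\chi_j\prec w-\chi_j\prec w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sweep}]
The argument uses only Lemma~\ref{lem:exc} and its consequences, for a total
order in which $\dom f$ comes first and $\xo$ is least. The statement of
Lemma~\ref{lem:exc} is preserved when $\dom f$ and $\prec$ are reflected by
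$z\mapsto-z$, since the reflection merely interchanges the roles of the two
vectors. Hence we may assume that $\sigma=+1$. Then $x(i)<c(i)$ and
$J=\suppp(x-c)$.

Line searches stay in $Q\cap\dom f$, so $x'\in\spn{x}{c}\cap\dom f$. Their
number is $2|J|+2\le2n$. For $w\in Q$ define the box
\[
Q(w)=\{z\in Q\mid z(k)\le w(k)\ \ (k\in J)\}.
\]
In $Q(w)$ the $i$th component ranges over all of $[x(i),c(i)]$, whatever the
value of $w(i)$. The main part of the proof is to show that
\begin{equation}
\label{eq:goal}
x'=m(Q(x')).
\end{equation}

[Analysis of Step 1]\quad
We show by induction that, each time an index of $J$ has been treated, the
current vector $w$ satisfies
\begin{equation}
\label{eq:inv}
m(Q(w))(k)=w(k)\qquad\mbox{for every $k\in J$ treated so far.}
\end{equation}
Initially this is vacuous. Assume it for $w$, and let $j$ be the next index.
Let $w'$ be the result of the search along $\chi_i-\chi_j$, and $w''$ the
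result of the subsequent search along $-\chi_j$. Put
\[
y=m(Q(w)),\qquad
P=\{z\in Q(w)\mid z(k)=w(k)\ \ (k\ne i,j)\},\qquad
p=m(P).
\]
The vectors $w,w',w''$, and $p$ all lie in $P\cap\dom f$. We claim that
\begin{equation}
\label{eq:chain}
w''(j)\le p(j)\le y(j).
\end{equation}

Suppose that $p(j)>y(j)$. Lemma~\ref{lem:descent}~(ii), applied to $p$ in the
box $Q(w)$, gives $h\in\suppp(y-p)\cup\{0\}$ such that $p+\chi_h-\chi_j$ lies
in $Q(w)$ and precedes $p$. For $k\ne i,j$ we have $y(k)\le w(k)=p(k)$, so
$h\in\{i,0\}$. Then $p+\chi_h-\chi_j\in P$, contrary to $p=m(P)$. This proves
the second inequality in \eqref{eq:chain}.

Suppose next that $w''(j)>p(j)$. Note that $w'(i)=w''(i)$ and
$w'(j)\ge w''(j)$. We distinguish two cases.
\begin{itemize}
\item
Let $p(i)\le w''(i)$. Then $\suppp(p-w'')=\emptyset$, and
Lemma~\ref{lem:descent}~(ii) in the box $P$ shows that $w''-\chi_j$ lies in
$P$ and precedes $w''$. This contradicts (LS1) for the search along $-\chi_j$.
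\item
Let $p(i)>w'(i)$. Then $\suppp(p-w')=\{i\}$ and $\suppm(p-w')=\{j\}$. Thus
$w'+\chi_i-\chi_j\in P$, and (LS1) gives $w'\prec w'+\chi_i-\chi_j$.
Consequently, when Lemma~\ref{lem:descent}~(i) and (ii) are applied to $w'$ in
$P$, the index they provide must be $0$ both times. That is,
$w'+\chi_i\prec w'$ and $w'-\chi_j\prec w'$. Lemma~\ref{lem:diag} now gives
$w'+\chi_i-\chi_j\prec w'$, a contradiction.
\end{itemize}
This proves \eqref{eq:chain}.

The box $Q(w'')=\{z\in Q(w)\mid z(j)\le w''(j)\}$ contains $w''\in\dom f$. By
\eqref{eq:chain}, Lemma~\ref{lem:subst} applies with $B=Q(w)$ and
$\beta=w''(j)$. It shows that $y''=m(Q(w''))$ satisfies $y''(j)=w''(j)$, and
that
\[
y''(k)\ge y(k)=w(k)=w''(k)
\]
for each index $k$ treated before $j$. The reverse inequality
$y''(k)\le w''(k)$ holds because $y''\in Q(w'')$. Hence \eqref{eq:inv} holds
for $w''$.

[Analysis of Step 2]\quad
Now let $w$ be the vector at the end of Step~1, and let $y=m(Q(w))$. By
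\eqref{eq:inv}, $y$ lies on the segment
\[
R=\{z\in Q\mid z(k)=w(k)\ \ (k\ne i)\}\subseteq Q(w).
\]
For $z\in R\cap\dom f$, Lemma~\ref{lem:descent} therefore gives
\begin{align}
z(i)<y(i)&\ \Longrightarrow\ z+\chi_i\in R\ \mbox{ and }\ z+\chi_i\prec z,
\label{eq:left}\\
z(i)>y(i)&\ \Longrightarrow\ z-\chi_i\in R\ \mbox{ and }\ z-\chi_i\prec z.
\label{eq:right}
\end{align}
Let $v$ be the result of the search along $\chi_i$. By (LS1) and
\eqref{eq:left} we have $v(i)\ge y(i)$. If this search has positive length,
then (LS2) and \eqref{eq:right} give $v(i)\le y(i)$ as well. Thus $v=w$ or
$v=y$.

The search along $-\chi_i$ leads from $v$ to $x'$. By (LS1) and
\eqref{eq:right} we have $x'(i)\le y(i)$. If $x'(i)<y(i)$, then this search
has positive length, and (LS2) gives $x'\prec x'+\chi_i$, contrary to
\eqref{eq:left}. Hence $x'=y$. Since $Q(x')=Q(w)$, we obtain \eqref{eq:goal}.

[Proof of (i)]\quad
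The searches of Step~1 have total length $\Delta=\sum_{j\in J}(x(j)-x'(j))$,
and $0\le w(i)-x(i)\le\Delta$. Since $v\in\{w,x'\}$, the two searches of
Step~2 have total length
\[
|x'(i)-w(i)|\le(x'(i)-x(i))+\Delta.
\]
As $\|x'-x\|_1=(x'(i)-x(i))+\Delta$, the sum of all lengths is at most
$2\|x'-x\|_1$. The equation in (i) follows from $x'\in\spn{x}{c}$.

[Proof of (ii)]\quad
Here $x'(i)<c(i)$, so $z=x'+\chi_i$ lies in $Q(x')$. The index $j$ is chosen
so that $z-\chi_j$ is the least of the vectors $z-\chi_h$ $(h\in\Nzero)$. One
of these vectors is $x'$, so $z-\chi_j\in\dom f$.

Let $h=0$, or let $h\in N$ satisfy $z(h)>c(h)$. In the latter case $h\ne i$
and $x'(h)>c(h)$, so $h\in J$. In both cases $z-\chi_h$ is a vector of $Q(x')$
other than $x'$, and \eqref{eq:goal} gives $x'\prec z-\chi_h$. Hence $j$ is
none of these indices; that is, $j\ne0$ and $z(j)\le c(j)$.
Lemma~\ref{lem:localcut}, with the sign $-1$, now yields
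\[
\xo(j)\le z(j)-1\le c(j)-1. \qedhere
\]
\end{proof}

\section{Concluding Remarks}

\subsection{Remarks on Lower Bounds}
\label{sec:lower}

Two standard adversary arguments limit how far Corollary~\ref{cor:bounded} can
be improved.

\begin{proposition}
Let $n\ge2$ and $L\ge1$. A deterministic algorithm that minimizes every
function with {\SSQMn} whose effective domain has L$_\infty$-diameter at most
$L$ makes at least $\max\{n(n-1),\ n\log(L+1)\}$ oracle calls in the worst
case.
\end{proposition}

\begin{proof}
Take $x_0=0$. Let $f_0$ have domain $\{0\}$ and value $0$ there. For distinct
$i,j\in N$, let $f_{ij}$ agree with $f_0$ except that
$f_{ij}(\chi_i-\chi_j)=-1$. These functions satisfy \SSQMn. If the algorithm,
run on $f_0$, does not query $\chi_i-\chi_j$, then it also returns $0$ on
$f_{ij}$, which is wrong. This gives the first bound.

For $a\in\{0,\ldots,L\}^n$, let $g_a(x)=-\sum_{i\in N}x(i)$ on $\spn{0}{a}$
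and $g_a(x)=+\infty$ elsewhere. Then \eqref{eq:ax2} always holds with $j=0$,
and $a$ is the unique minimizer. Within this family each query has at most two
possible answers, while $(L+1)^n$ different outputs are required. This gives
the second bound.
\end{proof}

For fixed $L$ the complexity of the problem is therefore $\Theta(n^2)$. For
$L$ polynomial in $n$, Corollary~\ref{cor:bounded} is optimal up to a factor
$O((\log n)^2)$. We do not know whether two logarithmic factors in $L$ are
necessary.

\subsection{Connection with Scaling Algorithms}

For M-convex functions, the scaling algorithms of \cite{Shi04,Tam05} achieve
$O(n^3\log L)$ time, and Tamura's algorithm also covers a class of quasi
M-convex functions. Results on semi-strictly quasi M-convex functions do not
transfer to our setting, because the projection of their exchange axiom is
strictly stronger than {\SSQMn} \cite[Section~4.2]{MS23}.

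Like Tamura's algorithm, {\sc TargetBisection} lets each coordinate have its
own scale. However, only the target $c$ moves on these scales. The feasible
vector $x$ follows it by line searches of unit precision, which is how the
algorithm finds the thin horizontal part of the domain in
Example~\ref{ex:hook}. These line searches take the place of a proximity
theorem, and they account for the second logarithmic factor in
Theorem~\ref{thm:main}.

\end{document}
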